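\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\MSW}{\mathrm{MSW}}
\newcommand{\ELR}{\mathrm{ELR}}
\newcommand{\val}{\mathrm{val}}

\title{\bf Efficiency Loss in Revenue Optimal Multi-Item Auctions\\ with Seller-Designed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who decides what each buyer privately learns about his own values can collect a constant fraction of the maximum social welfare if there is one item, or one unit-demand buyer. We show that no such constant exists with many buyers and many goods, whatever Bayesian auction is used, and we bound the efficiency loss ratio (ELR) of the revenue optimal design. Buyers are independent with finitely many types, signals are independent and free of charge, and feasibility is downward closed. For additive buyers and $d$ goods with separate feasibility constraints, such as $d$ position auctions, the worst case ELR is $1-1/(d+O(\log d))$. If constraints may link the goods, it lies between $1-1/d$ and $1-0.38/d$. In any combinatorial auction with at most $K$ types per buyer, the optimal design realizes an $\Omega(1/\log K)$ fraction of the maximum welfare. Its revenue can be an $O((\log K)^{-2/3})$ fraction even for identical items and i.i.d.\ buyers with diminishing marginal values. Its welfare can be equally small once a buyer with a known value for the whole supply is added.
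\end{abstract}

\section{Introduction}
An auction can be run for revenue (\emph{optimality}) or for social welfare (\emph{efficiency}). The two aims conflict because buyers know things that the seller does not: Myerson's optimal auction \cite{Myerson} withholds and misallocates goods in order to cut the rent earned by private information. Abhishek and Hajek \cite{AH} measured the damage by the efficiency loss ratio (ELR), the fraction of the maximum social welfare that an optimal auction fails to realize. They found that it is governed by how finely a buyer knows his value. Already for one item and one buyer with $K$ possible values, the supremum of the ELR is $1-1/K$.

In many markets the seller chooses how finely buyers know their values, by controlling inspections, trials and the release of data. Bergemann and Pesendorfer \cite{BP} introduced the standard model of this choice. The seller designs a private signal for each buyer, does not see its realization, and then runs an auction. Coarse signals lower the rent. They also create a new inefficiency, since the allocation cannot follow differences in value that nobody learns. We ask how large the total loss can be when both the signals and the auction are chosen for revenue.

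The closest earlier results give constant bounds for all priors. Cai, Li and Wu show that the seller can collect a fraction $1-1/e$ of the maximum social welfare with one item and many buyers \cite{CLW1}, and a fraction $3/5$ with many items and one unit-demand buyer \cite{CLW2}. Welfare is at least revenue, so the ELR is at most $1/e$ and $2/5$ in these cases. Bergemann, Heumann and Morris \cite{BHM} describe the optimal design for single-parameter buyers and a stock of goods of different qualities. When information is fixed, Kleinberg and Yuan \cite{KY} obtain constant bounds for single-parameter buyers under conditions on the priors. None of these results covers several multi-parameter buyers competing for a limited supply.

We treat that case, for independent buyers with finitely many types. Our first result concerns additive buyers and $d$ goods, each with its own downward closed feasibility constraint. The worst case ratio of maximum to realized welfare lies between $d$ and $d+\ln d+O(1)$. So, to first order, the formula $1-1/K$ of \cite{AH} reappears with the number of goods in place of the number of values. If constraints may link the goods, the ratio is still $\Theta(d)$. Our second result is that the revenue share has no constant lower bound even for identical items and i.i.d.\ buyers with diminishing marginal values, or for i.i.d.\ unit-demand buyers. With $K$ types it can be $O((\log K)^{-2/3})$, while in every combinatorial auction it is $\Omega(1/\log K)$. We do not close the gap between these exponents. The negative results allow lotteries, bundling, and different signals and prices for different buyers. To pass from low revenue to low welfare, they add one buyer with known values who buys an entire stock.

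Section~\ref{sec:model} sets up the model and Section~\ref{sec:prelim} records two ways of building auctions. The bounds are stated in Section~\ref{sec:elr}, discussed in Section~\ref{sec:disc} and collected in Section~\ref{sec:concl}. The longer proofs are in the appendices.

\section{Model, Definitions, and Notation}\label{sec:model}
A \emph{market} has finitely many buyers and $d$ goods. An outcome is an array $a=(a_{n,i})$, where $a_{n,i}\ge0$ is the quantity of good $i$ given to buyer $n$. The set $\A$ of feasible outcomes is finite, nonempty and \emph{downward closed}: replacing any entry of a feasible outcome by zero keeps it feasible. Buyer $n$ has a \emph{type} $X_n\in\R_+^d$ with finite support. He is risk neutral, and his payoff is $X_n\cdot a_n$ minus his payment. Types are independent across buyers. The coordinates of one type may be arbitrarily dependent.

The market is \emph{separable} if $\A=\A_1\times\dots\times\A_d$, where $\A_i$ constrains good $i$ alone. For example, good $i$ may be sold in a \emph{position auction}: it comes in indivisible lots of given sizes, and each buyer gets at most one lot. Combinatorial auctions with arbitrary nonnegative valuations are markets too, though not separable ones. Take one good for each nonempty bundle, and let the feasible outcomes give each buyer at most one bundle, with the bundles disjoint.

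Initially everyone knows only the priors. A \emph{policy} specifies for each buyer $n$ a randomized map from $X_n$ to a signal $\sigma_n$ in a finite set of any size. The randomizations are independent across buyers, and we discard signals of probability zero. Only buyer $n$ observes $\sigma_n$. An \emph{auction} maps reported signals to a random feasible outcome and payments. Let $q_n(\sigma')\in\R_+^d$ and $m_n(\sigma')$ be the expected allocation and payment of buyer $n$ when he reports $\sigma'$ and the others are truthful. Put
\[
\val_n(\sigma,\sigma')\triangleq\E[X_n\mid\sigma_n=\sigma]\cdot q_n(\sigma').
\]
By the revelation principle \cite{Myerson}, we may require the following for all $n,\sigma,\sigma'$:
\begin{enumerate}
\item \emph{Incentive compatibility (IC)}: $\val_n(\sigma,\sigma)-m_n(\sigma)\ge\val_n(\sigma,\sigma')-m_n(\sigma')$.
\item \emph{Individual rationality (IR)}: $\val_n(\sigma,\sigma)-m_n(\sigma)\ge0$.
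\end{enumerate}
A \emph{design} is a publicly announced policy together with such an auction. Its revenue is $\sum_n\E[m_n(\sigma_n)]$ and its welfare is $\sum_n\E[\val_n(\sigma_n,\sigma_n)]$.

\section{Preliminaries on Building Auctions from the Efficient Rule}\label{sec:prelim}
The maximum social welfare is
\[
\MSW\triangleq\E\Big[\max_{a\in\A}\sum_nX_n\cdot a_n\Big],
\]
and we assume it is positive. Fix an \emph{efficient rule}, which selects a maximizer for every profile of types. Both constructions below run this rule on simulated types that have the true prior. The device comes from the literature on Bayesian reductions \cite{HL,HKM,BH}.

First let $d=1$. Write $X_n=v_n(U_n)$, where $U_n$ is uniform on $(0,1]$ and $v_n$ is a nonincreasing left-continuous step function. Set $G_n(u)\triangleq\int_0^uv_n$. A buyer's efficient quantity is nondecreasing in his value. Hence his expected quantity given $U_n=u$ is a finite sum
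\[
y_n(u)=\sum_kc_{n,k}\ind{u\le u_{n,k}},\qquad c_{n,k}\ge0,\quad 0<u_{n,k}\le1,
\]
and
\begin{equation}\label{eq:msw}
\MSW=\sum_{n,k}c_{n,k}G_n(u_{n,k}).
\end{equation}
Given a policy, let $g_n(u)$ be the largest value of $\E[X_n\ind{\sigma_n=\sigma}]$ over the signals $\sigma$ of probability at most $u$. It is zero if there is no such signal.

\begin{proposition}\label{prop:one}
For $d=1$ and any policy, some IC and IR auction has revenue at least $\sum_{n,k}c_{n,k}\,g_n(u_{n,k})$.
\end{proposition}
\begin{proof}
Lay out the signals of buyer $n$ as consecutive left-open intervals of $(0,1]$, with lengths equal to their probabilities, in decreasing order of the posterior mean $V(\sigma)$. Drop the terms with $g_n(u_{n,k})=0$. For each other $k$, let $u'_k\le u_{n,k}$ be the probability of a signal attaining $g_n(u_{n,k})$. Let $\pi_k$ be the posterior mean of the signal whose interval contains $u'_k$. The interval of the attaining signal ends at or after $u'_k$, so $u'_k\pi_k\ge g_n(u_{n,k})$.

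Draw $U'_n$ uniformly from the interval of the reported signal, and run the efficient rule on the values $v_n(U'_n)$. Let buyer $n$ keep his quantity with probability $\sum_kc_{n,k}\ind{U'_n\le u'_k}/y_n(U'_n)$, where $0/0=0$. Charge him $\sum_kc_{n,k}\pi_k\ind{U'_n\le u'_k}$. If the others are truthful, his expected payoff at signal $\sigma$ is
\[
\sum_kc_{n,k}\,(V(\sigma)-\pi_k)\,\Prob[U'_n\le u'_k\mid\text{his report}].
\]
A truthful report makes the probability one when $V(\sigma)>\pi_k$ and zero when $V(\sigma)<\pi_k$. This gives IC and IR. His expected payment is $\sum_kc_{n,k}u'_k\pi_k$.
\end{proof}

Now let $d$ be arbitrary. Consider a buyer with types $x_1,\dots,x_K$ of probabilities $p_1,\dots,p_K$. Let \emph{product} $s$ be his expected allocation $y_s$ under the efficient rule when his type is $x_s$. A \emph{scheme} is a design for this buyer alone in which he receives one product or nothing, IC and IR hold, and each product $s$ is handed out with overall probability at most $p_s$.

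\begin{proposition}[cf.\ \cite{HKM,BH}]\label{prop:surr}
Given a scheme for each buyer, there is a design whose revenue is the sum of their revenues.
\end{proposition}
\begin{proof}
Use the signals and payments of the schemes. A buyer who draws product $s$ is represented by the type $x_s$. A buyer who draws nothing is represented by a random type, where $x_s$ has probability proportional to the unused part of $p_s$. Run the efficient rule on the representatives, and cancel the allocations of the buyers who drew nothing. Under truthful reports the representatives are independent and have the true priors. So a buyer who draws $s$ receives $y_s$ in expectation, and he faces exactly his scheme.
\end{proof}

\section{Efficiency Loss in Optimal Designs}\label{sec:elr}
Let $R^*$ be the supremum of the revenue over all designs. As in \cite{AH}, ties in revenue are resolved in favor of welfare. To avoid assuming that $R^*$ is attained, define
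\[
W^o\triangleq\lim_{\epsilon\downarrow0}\ \sup\{\text{welfare of a design with revenue at least }R^*-\epsilon\},
\qquad
\ELR\triangleq1-\frac{W^o}{\MSW}.
\]
By IR, welfare is at least revenue. Therefore
\begin{equation}\label{eq:elr}
\ELR\le1-R^*/\MSW.
\end{equation}

\begin{example}
One buyer values one item at $r>1$ with probability $1/r$, and at $1$ otherwise. If he knows his value, the price $r$ is optimal and loses a fraction $(r-1)/(2r-1)$ of the MSW \cite{AH}. A seller who controls information reveals nothing and charges the mean value. Then $R^*=\MSW$ and the ELR is zero.
\end{example}

With competing buyers, the seller must reveal something in order to find out who should be served. The results below measure what this costs.

\subsection{Auctions of $d$ goods}
Let $\eta(d)$ be the supremum of the ELR over all markets with $d$ goods, and let $\eta_{\rm sep}(d)$ be the supremum over the separable ones. Define
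\[
\rho_d\triangleq\frac1d\cdot\frac{d+1}{d+2}\,(d+2)^{-1/(d+1)}.
\]
Then $\rho_1>0.38$ and $1/\rho_d=d+\ln d+O(1)$.

\begin{proposition}\label{prop:pos}
Every separable market with $d$ goods has $R^*\ge\rho_d\,\MSW$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

The policy in the proof tells each buyer the name of one good and a coarse grade for it, and the goods are then sold separately. The next result shows that, in the worst case, no design does better to first order.

\begin{proposition}\label{prop:neg}
For every $d\ge2$ and $\epsilon>0$, there is a market of $d$ position auctions with i.i.d.\ buyers in which $R^*\le(1+\epsilon)\MSW/d$. Adding one buyer with known values, who can buy the entire stock of each good, gives a separable market with $\ELR\ge1-(1+\epsilon)/d$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

In this market the types form a ladder, each much rarer and much richer than the one before. To remove the rent on a good, the seller has to pool the types into intervals of a certain length, and the length is different for each good. The proof must also rule out irregular pools and menus of lotteries, which are very powerful when values are spread over many scales \cite{BCKW,HN}. It does so by a pigeonhole argument. Apart from a set of signals of small weight, a buyer can imitate a much poorer signal and keep nearly all of his value from all but one of the goods.

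\begin{corollary}\label{cor:d}
For every $d\ge1$,
\[
1-\frac1d\le\eta_{\rm sep}(d)\le1-\rho_d,
\qquad
1-\frac1d\le\eta(d)\le1-\frac{0.38}{d}.
\]
In particular, $d\,(1-\eta_{\rm sep}(d))\to1$ as $d\to\infty$.
\end{corollary}
\begin{proof}
The lower bounds are trivial for $d=1$ and follow from Proposition~\ref{prop:neg} otherwise. The first upper bound follows from Proposition~\ref{prop:pos} and \eqref{eq:elr}. For the second, let $\MSW_i$ be the maximum social welfare when only good $i$ is allocated. Downward closure gives $\MSW\le\sum_i\MSW_i$. Apply Proposition~\ref{prop:pos} to the single good with the largest $\MSW_i$.
\end{proof}

\subsection{Auctions with $K$ types per buyer}
Proposition~\ref{prop:neg} uses lots of very different sizes. A constant guarantee fails in more familiar markets as well.

\begin{proposition}\label{prop:units}
There is an absolute constant $C_0$ such that the following holds for all sufficiently large $K$. There is an auction of identical items to i.i.d.\ buyers, with at most $K$ types and nondecreasing concave valuations, in which
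\[
R^*\le C_0(\log K)^{-2/3}\,\MSW.
\]
After adding one buyer with a suitable known value for the whole supply and no value for less, $\ELR\ge1-C_0(\log K)^{-2/3}$. Both statements also hold for an auction of heterogeneous items to i.i.d.\ unit-demand buyers.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:units}.
\end{proof}

The guarantees of \cite{CLW1} and \cite{CLW2} therefore have no common extension to many items and many unit-demand buyers. Control of information is nevertheless valuable in every market. It replaces the fraction $1/K$ of \cite{AH} by one of order at least $1/\log K$.

\begin{proposition}\label{prop:K}
In any market with at most $K$ types per buyer, whatever the number of goods,
\[
R^*\ge\frac{\MSW}{14\lceil\log_2(K+1)\rceil},
\qquad\text{and hence}\qquad
\ELR\le1-\frac1{14\lceil\log_2(K+1)\rceil}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:K}.
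\end{proof}

\section{Discussion}\label{sec:disc}
\begin{enumerate}[(a)]
\item \emph{Ties}: The upper bounds on the ELR are proved through revenue, and the lower bounds apply to every design that is close enough to optimal. The tie-breaking convention therefore affects none of the results.

\item \emph{Mandatory disclosure}: A regulator might choose the policy and leave only the auction to the seller. In the markets of Proposition~\ref{prop:units} with the added buyer, this does not help. The proof bounds the welfare of every design that earns at least the added buyer's value, and the seller can earn that much under any policy.

\item \emph{Scope}: It matters that information is free. A seller who could charge before disclosure would reveal everything, run an efficient auction, and collect the expected rents as entry fees; see the discussion in \cite{CLW1}. Also, our hard markets are very large. In Proposition~\ref{prop:units} the number of buyers $N$ satisfies $\log\log N=\Theta(\log K)$.
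\end{enumerate}

\section{Conclusions}\label{sec:concl}
When the seller designs the buyers' information, the efficiency loss can be bounded in terms of the number of goods alone, but it cannot be bounded away from one for all markets. Table~\ref{tab:sum} lists the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Class of markets} & \textbf{At least} & \textbf{At most}\\ \hline
$d$ goods, separate constraints & $1/(d+\ln d+O(1))$ & $1/d$\\ \hline
$d$ goods, any downward closed constraint & $0.38/d$ & $1/d$\\ \hline
Combinatorial auctions, $K$ types per buyer & $\Omega(1/\log K)$ & $O((\log K)^{-2/3})$\\ \hline
\end{tabular}
\caption{Bounds on the worst case of $1-\ELR$. They also hold for the worst case of $R^*/\MSW$.}
\label{tab:sum}
\end{table}

Two questions remain open. One is whether $d\,(1-\eta(d))\to1$ without separability. The other is the correct power of $\log K$ in the last row.

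\appendix

\section{Proof of Proposition~\ref{prop:pos}}\label{app:pos}
Given a policy, run the auction of Proposition~\ref{prop:one} for each good, all on the same reported signals. This is feasible by separability. It is IC and IR because payoffs add over the goods. The MSW also adds over the goods.

Fix a buyer, and index the quantities of Section~\ref{sec:prelim} by the good $i$ instead of the buyer. By \eqref{eq:msw}, it suffices to find a signal for him such that
\begin{equation}\label{eq:goal}
\sum_{i,k}c_{i,k}\,g_i(u_{i,k})\ge\rho_d\sum_{i,k}c_{i,k}\,G_i(u_{i,k}).
\end{equation}
Leave out the goods that he always values at zero, so that $G_i(u)>0$ for $u>0$. Given his type, draw $U_i$ uniformly from the interval on which $v_i$ equals his value for good $i$. Each $U_i$ is then uniform on $(0,1]$, though different $U_i$ may be dependent.

Let $x=\ln(d+2)$. For shifts $\theta_i\in[0,x)$, give good $i$ the grid $\theta_i+x\mathbb{Z}$. (Randomly shifted geometric grids are a standard tool in online bidding \cite{CKNY}.) Let $\Gamma_i$ be the least point of this grid that is at least $\ln G_i(U_i)$, and put $D_i=\Gamma_i-\ln G_i(U_i)$. Let $I$ be the first index minimizing $D_i$. The buyer's signal is the pair $(I,\Gamma_I)$.

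For $u\in(0,1]$, let $\gamma_i(u)$ be the largest point of the $i$th grid strictly below $\ln G_i(u)$. The signal $(i,\gamma_i(u))$ implies $G_i(U_i)<G_i(u)$, and hence $U_i<u$. Its probability is thus at most $u$, and
\begin{equation}\label{eq:g}
g_i(u)\ge\E\big[v_i(U_i)\ind{I=i,\ \Gamma_i=\gamma_i(u)}\big].
\end{equation}
We use \eqref{eq:g} only at the finitely many points $u_{i,k}$. Merging all the other signals into one makes the signal set finite.

Now choose the shifts independently and uniformly. Conditional on all the $U_i$, the $D_i$ are independent and uniform on $[0,x)$. So the vector $D$ is independent of the vector $U$. Moreover, $\Gamma_i=\gamma_i(u)$ exactly when
\[
G_i(u)e^{-D_i-x}\le G_i(U_i)<G_i(u)e^{-D_i}.
\]
For fixed $D$, the integral of $v_i(U_i)$ over this event is $G_i(u)e^{-D_i}(1-e^{-x})$, because $v_i$ is the derivative of $G_i$. The average of the right side of \eqref{eq:g} over the shifts is therefore
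\[
G_i(u)\,(1-e^{-x})\,\E\big[e^{-D_i}\ind{I=i}\big].
\]
If no good was left out, symmetry and Jensen's inequality give
\[
\E\big[e^{-D_i}\ind{I=i}\big]=\frac1d\,\E\big[e^{-\min_jD_j}\big]\ge\frac1d\,e^{-x/(d+1)}.
\]
Leaving goods out only increases the left side. Since $(1-e^{-x})e^{-x/(d+1)}/d=\rho_d$, inequality \eqref{eq:goal} holds on average over the shifts. It therefore holds for some choice of them. \qed

\section{Proof of Proposition~\ref{prop:neg}}\label{app:neg}
We begin with a prior and a lemma that are used again in Appendix~\ref{app:units}.

\subsection*{The ladder prior}
Fix integers $h\ge1$ and $Z\ge2$, and let $T=2^h$. Buyers $1,\dots,N$ have i.i.d.\ types labeled $0,1,\dots,T$. Type $t\ge1$ has probability $p_t=Z^{-2t}$. Type $0$ has the remaining probability and values everything at zero. For $0\le j\le h$, cut $\{1,\dots,T\}$ into consecutive intervals of length $2^j$. Let $I_j(t)$ be the one containing $t$, and let $f_j(t)$ be its first element.

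Fix a design and one of these buyers. For a signal $\sigma$ and $J\subseteq\{1,\dots,T\}$, define
\[
\ell_t(\sigma)\triangleq\frac{\Prob[\text{type }t\mid\sigma]}{p_t},
\qquad
\ell(J)\triangleq\sum_{t\in J}\ell_t,
\qquad
M\triangleq\sum_{t=1}^T\ell_t.
\]
Then $\E[\ell_t]=1$, $\ell_t\le1/p_t$ and $M\le1/p_T$. An allocation worth $A(t)/p_t$ to each type $t$ is worth $\sum_t\ell_tA(t)$ at signal $\sigma$. The \emph{level} $s=s(\sigma)$ is the least $s\ge1$ with $M\le Z/p_s$. It is at most $T$, and $M>Z/p_{s-1}$ if $s\ge2$. Consequently,
\begin{equation}\label{eq:facts}
\ell_t\le\frac MZ\ \text{ if }t<s,
\qquad
Mp_f\le\frac1Z\ \text{ if }f>s,
\qquad
M(\sigma')\le\frac{M(\sigma)}{Z^2}\ \text{ if }s(\sigma')\le s-2.
\end{equation}
The variables $M_n=M(\sigma_n)$ of the $N$ buyers are independent, have mean $T$, and lie in $[0,1/p_T]$. Their sum has standard deviation at most $\sqrt N/p_T$. So for every event $E$,
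\begin{equation}\label{eq:conc}
\sum_{n=1}^N\E\big[M_n\,\Prob[E\mid\sigma_n]\big]=\E\Big[\mathbf 1_E\sum_{n=1}^NM_n\Big]\le NT\,\Prob[E]+\frac{\sqrt N}{p_T}.
\end{equation}

Fix $\delta\in(0,1)$, an integer $b\ge1$, and a coloring of the buyer's signals with at most $Q$ colors. The \emph{width} $j(\sigma)$ is the least $j\ge0$ with $\ell(I_j(s))\ge\delta M$. It is at most $h$. Suppose $j(\sigma)+b\le h$. A \emph{shadow} of $\sigma$ is a signal $\sigma'$ of the same color such that
\[
s(\sigma')\le s(\sigma)-2\qquad\text{and}\qquad s(\sigma')\in I_{j(\sigma)+b}(s(\sigma)).
\]
Call $\sigma$ \emph{exposed} if $j(\sigma)+b\le h$ and it has no shadow.

\begin{lemma}\label{lem:shadow}
For every policy and coloring,
\begin{equation}\label{eq:exposed}
\E\big[M\ind{\sigma\text{ exposed}}\big]\le\frac{2(h+1)Q}{\delta\,2^b}\,T.
\end{equation}
If no outcome is worth more than $C/p_t$ to type $t$, for each $t\ge1$, and $\sigma'$ is a shadow of $\sigma$, then
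\begin{equation}\label{eq:shadow}
m(\sigma)\le\val(\sigma,\sigma)-\val(\sigma,\sigma')+CM(\sigma)/Z^2.
\end{equation}
\end{lemma}
\begin{proof}
Group the exposed signals by their width $j$, their color, and the interval $I_{j+b}(s)$. There are at most $QT/2^{j+b}$ groups of width $j$. A signal of least level in a group would be a shadow of any member whose level is larger by two or more. So each group contains at most two levels. The members of a given level $s$ satisfy $M\le\ell(I_j(s))/\delta$, and hence contribute at most $2^j/\delta$ to the expectation. Summing over levels, groups and widths gives \eqref{eq:exposed}.

By IR and \eqref{eq:facts}, $m(\sigma')\le CM(\sigma')\le CM(\sigma)/Z^2$. Now \eqref{eq:shadow} follows from IC.
\end{proof}

\subsection*{The market}
Choose the parameters in the following order. Let $1/\delta\ge2$ be an integer, and let $Q=(1+1/\delta)^d$. Take $b$ so large that, with $h=(d-1)b$, the right side of \eqref{eq:exposed} is at most $\delta T$. Let $\Lambda=2/\delta$ and $Z=2dT\Lambda^T/\delta$. Finally, let $N$ be a sufficiently large multiple of $1/p_T$.

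The \emph{blocks} of good $i$ are the intervals of length $2^{(i-1)b}$ defined above. For each block, with first element $f$, good $i$ has $2Np_f$ lots of size $\Lambda^f$. Type $t$ values a unit of good $i$ at
\[
\Lambda^{-f_{(i-1)b}(t)}/p_t.
\]
So a lot of his own block is worth $1/p_t$ to him, and Lemma~\ref{lem:shadow} applies with $C=d\Lambda^T$.

The added buyer is buyer $0$. He can receive one unit of good $i$, provided nobody else receives any of that good. His known value for each good is $\beta=\sqrt\delta\,NT$. A design for the market without him is also a design for the market with him.

A block with first element $f$ has probability at most $\frac43p_f$. So, with probability tending to one as $N\to\infty$, every buyer of type $t\ge1$ can be given a lot of his own block in every good. By the law of large numbers, for large $N$,
\begin{equation}\label{eq:mswA}
\MSW\ge(1-\delta)\,dNT,
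\end{equation}
with or without buyer $0$.

\subsection*{Revenue}
Fix a design and a signal $\sigma$ of level $s$ of a buyer $n\ge1$. Consider a lot of good $i$ whose block $J$ has first element $f$. At $\sigma$ it is worth $\sum_t\ell_t\Lambda^{f-f_{(i-1)b}(t)}$. The types after $J$ contribute at most $M/\Lambda=\delta M/2$. By \eqref{eq:facts}, the types $t<s$ contribute at most $T\Lambda^TM/Z\le\delta M/2$. There are three cases.
\begin{itemize}
\item If $J$ ends before $s$, the lot is worth at most $\delta M$.
\item If $s\in J$, it is worth between $\ell(J)$ and $\ell(J)+\delta M$.
\item If $f>s$, it is worth at most $\Lambda^TM\le\Lambda^T/(Zp_f)$.
\end{itemize}
Let $e(\sigma)$ be the expected worth of the lots of the third kind that the buyer receives at $\sigma$. The goods have at most $dT$ blocks in all, and each block has $2Np_f$ lots. Hence
\[
\sum_{n\ge1}\E[e(\sigma_n)]\le2NdT\Lambda^T/Z\le\delta NT.
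\]
Let $J_i$ be the block of good $i$ that contains $s$, and let $y_i(\sigma)$ be the probability that the buyer receives a lot of that block. Then
\begin{equation}\label{eq:valA}
\val(\sigma,\sigma)\le\sum_{i=1}^dy_i(\sigma)\,\ell(J_i)+d\delta M+e(\sigma).
\end{equation}

Color $\sigma$ by the vector $(\lfloor y_i(\sigma)/\delta\rfloor)_{i\le d}$. Let $i^*$ be the unique good with $j(\sigma)\le(i^*-1)b<j(\sigma)+b$. By the definition of the width, $\ell(J_i)\le\delta M$ for $i<i^*$. We claim that a signal that is not exposed satisfies
\begin{equation}\label{eq:payA}
m(\sigma)\le(1+2d\delta)M+e(\sigma).
\end{equation}
If $j(\sigma)+b>h$, then $i^*=d$, and the claim follows from IR and \eqref{eq:valA}. Otherwise $\sigma$ has a shadow $\sigma'$. For $i>i^*$ we have $(i-1)b\ge j(\sigma)+b$, so $s(\sigma')\in J_i$. The two signals have the same color, so
\[
\val(\sigma,\sigma')\ge\sum_{i>i^*}(y_i(\sigma)-\delta)\,\ell(J_i).
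\]
Subtract this from \eqref{eq:valA}. Good $i^*$ contributes at most $M$ to the difference of the sums, and every other good contributes at most $\delta M$. Since $C/Z^2\le\delta$, inequality \eqref{eq:shadow} gives \eqref{eq:payA}.

An exposed signal pays at most $2dM+e(\sigma)$, by IR and \eqref{eq:valA}. Using \eqref{eq:exposed} and $\E[M]=T$, we obtain
\begin{equation}\label{eq:revA}
\sum_{n\ge1}\E[m_n(\sigma_n)]\le(1+2d\delta)NT+2d\delta NT+\delta NT\le(1+5d\delta)NT.
\end{equation}
For small $\delta$, this and \eqref{eq:mswA} prove the first statement.

\subsection*{Welfare}
Consider the following design. Sell goods $1,\dots,d-1$ to buyer $0$ at $\beta$ each. Tell every other buyer only whether his type is $0$. Good $d$ has a single block, and a buyer told that his type is not $0$ values a lot of it at $T/\bar p$, where $\bar p=\sum_{t\ge1}p_t\le\frac43p_1$. Sell the $2Np_1$ lots to such buyers at that price, while they last. For large $N$ this shows that
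\[
R^*\ge(1-\delta)NT+(d-1)\beta.
\]

Now take any design with revenue at least $R^*-\delta NT$. Let $E_i$ be the event that buyer $0$ does not get good $i$, and let $\lambda_i=\Prob[E_i]$. By IR he pays at most $\beta(d-\sum_i\lambda_i)$ in expectation. Together with \eqref{eq:revA}, this gives $\beta(\sum_i\lambda_i-1)\le(5d+2)\delta NT$. Thus
\[
\sum_i\lambda_i\le1+6d\sqrt\delta.
\]
For every other buyer, $y_i(\sigma)\le\Prob[E_i\mid\sigma]$. Take $N$ so large that $\sqrt N/p_T\le\delta NT$. By \eqref{eq:valA} and \eqref{eq:conc}, the welfare is at most
\[
d\beta+NT\Big(\sum_i\lambda_i+2d\delta+\delta\Big)\le(1+10d\sqrt\delta)\,NT.
\]
For small $\delta$, this and \eqref{eq:mswA} prove the second statement. \qed

\section{Proof of Proposition~\ref{prop:units}}\label{app:units}
We use the one-dimensional case of a theorem on the entropy of convex functions.

\begin{lemma}[Bronshtein \cite{Bron}]\label{lem:bron}
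There is an absolute constant $c$ such that, for $0<\epsilon\le1$, the concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ can be partitioned into at most $\exp(c/\sqrt\epsilon)$ classes, each of diameter at most $\epsilon$ in the supremum norm.
\end{lemma}

\subsection*{The market}
Take the ladder prior of Appendix~\ref{app:neg}, with
\[
h=\lfloor\log_2(K-1)\rfloor,\qquad L=h+1,\qquad\delta=L^{-2},\qquad Z=L^2T,\qquad N=Z^{4T}.
\]
The last term of \eqref{eq:conc} then equals $N$. There are $S=4NT$ identical items, and type $t\ge1$ values $q$ of them at
\[
V_t(q)=\frac1{p_t}\sum_{j=0}^h\min\{1,\ q\,p_{f_j(t)}\}.
\]
This function is nondecreasing and concave. It is at most $L/p_t$, with equality at $q=1/p_t$. Call $1/p_t$ the \emph{demand} of type $t$; type $0$ demands nothing. Buyer $0$ has a known value $\beta$, chosen below, for all $S$ items together, and no value for fewer.

Suppose all demands of buyers $1,\dots,N$ are met whenever their sum is at most $S$. A buyer's own demand is at most $N$. By Markov's inequality, the others demand at most $2NT$ with probability at least $1/2$. Hence, with or without buyer $0$,
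\begin{equation}\label{eq:mswB}
\MSW\ge NTL/2.
\end{equation}

\subsection*{Revenue}
Fix a design. Let $E$ be the event that buyer $0$ does not get all the items, and let $\lambda=\Prob[E]$. Fix a signal $\sigma$ of level $s$ of a buyer $n\ge1$. Let $q$ be the random number of items he receives on reporting $\sigma$, and let $\bar q(\sigma)$ be its mean. Let $\hat\lambda(\sigma)$ be the least element of $\{1,\frac12,\dots,2^{-h}\}$ that is at least $\Prob[E\mid\sigma]$. Define
\[
y_\sigma(f)\triangleq\E\big[\min\{1,qp_f\}\big],
\qquad
H_\sigma(k)\triangleq\sum_{j=k}^hy_\sigma(f_j(s))\quad(0\le k\le L).
\]
Note that $y_\sigma(f)\le\Prob[E\mid\sigma]\le\hat\lambda(\sigma)$, that $H_\sigma(L)=0$, and that
\[
\val(\sigma,\sigma')=\sum_t\ell_t(\sigma)\sum_{j=0}^hy_{\sigma'}(f_j(t)).
\]

Let $\nu(t)$ be the least $j$ with $t\in I_j(s)$. For $j\ge\nu(t)$ we have $f_j(t)=f_j(s)$. For $j<\nu(t)$ and $t>s$ we have $f_j(t)>s$, so \eqref{eq:facts} gives $My_\sigma(f_j(t))\le\bar q/Z$. The types $t<s$ contribute at most $TLM/Z=M/L$ in all. Therefore
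\begin{equation}\label{eq:valB}
\val(\sigma,\sigma)\le\sum_t\ell_tH_\sigma(\nu(t))+\frac ML+\frac{L\bar q}{Z}.
\end{equation}

The terms $y_\sigma(f_j(s))$ are nondecreasing in $j$. After linear interpolation, $\xi\mapsto H_\sigma(L\xi)/(L\hat\lambda)$ is therefore a concave $1$-Lipschitz function from $[0,1]$ to $[0,1]$. Color $\sigma$ by $\hat\lambda(\sigma)$ and by the class of this function in Lemma~\ref{lem:bron}, with $\epsilon=L^{-2/3}$. There are at most $Q=L\exp(cL^{1/3})$ colors. Signals of the same color satisfy $|H_\sigma-H_{\sigma'}|\le\hat\lambda L^{1/3}$. Set
\[
b=\lceil\log_2(2L^5Q)\rceil,\qquad\kappa=b+L^{1/3}=O(L^{1/3}).
\]
The right side of \eqref{eq:exposed} is then at most $T/L^2$. Every signal pays at most $LM$ by IR, so the exposed signals contribute at most $T/L$ to the buyer's expected payment.

Let $\sigma$ be a signal that is not exposed, and put $k=\min\{j(\sigma)+b,L\}$. If $k\le h$, then $\sigma$ has a shadow $\sigma'$. For $j\ge\max\{\nu(t),k\}$ we have $f_j(t)=f_j(s(\sigma'))$, and so
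\[
\val(\sigma,\sigma')\ge\sum_t\ell_tH_{\sigma'}(\max\{\nu(t),k\})\ge\sum_t\ell_tH_\sigma(\max\{\nu(t),k\})-\hat\lambda L^{1/3}M.
\]
Combine this with \eqref{eq:valB} and with \eqref{eq:shadow} for $C=L$. Since $L/Z^2\le1/L$,
\[
m(\sigma)\le\sum_t\ell_t\Big[H_\sigma(\nu(t))-H_\sigma(\max\{\nu(t),k\})\Big]+\hat\lambda L^{1/3}M+\frac{2M}L+\frac{L\bar q}Z.
\]
If $k=L$, the same inequality follows from IR and \eqref{eq:valB}. The types with $\nu(t)<j(\sigma)$ have total weight at most $\delta M$, and their brackets are at most $L$. Every other bracket is a sum of at most $b$ terms, each at most $\hat\lambda$. Thus
\[
m(\sigma)\le\kappa\hat\lambda M+\frac{3M}L+\frac{L\bar q}Z.
\]

We now sum over the buyers. Since $\hat\lambda\le2\Prob[E\mid\sigma]+1/T$, inequality \eqref{eq:conc} gives $\sum_n\E[\hat\lambda M_n]\le NT(2\lambda+3/T)$. The terms $L\bar q/Z$ add up in expectation to at most $LS/Z\le2NT/L$. For large $K$ we have $3\kappa/T\le1/L$. Including the exposed signals,
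\begin{equation}\label{eq:revB}
\sum_{n\ge1}\E[m_n(\sigma_n)]\le NT\Big(2\kappa\lambda+\frac7L\Big).
\end{equation}
Without buyer $0$, take $\lambda=1$. By \eqref{eq:mswB}, $R^*/\MSW=O(L^{-2/3})$.

\subsection*{Welfare}
Let $\beta=3\kappa NT$. Selling everything to buyer $0$ earns $\beta$ under any policy. Take any design with revenue at least $\beta-NT/L$. Buyer $0$ pays at most $(1-\lambda)\beta$ in expectation, so \eqref{eq:revB} gives $\kappa\lambda\le8/L$. In particular $\lambda\le8/L$. For the other buyers, $\val(\sigma,\sigma)\le LM\,\Prob[E\mid\sigma]$. By \eqref{eq:conc}, the welfare is at most
\[
\beta+L(NT\lambda+N)\le(3\kappa+9)NT.
\]
By \eqref{eq:mswB}, $1-\ELR=O(L^{-2/3})$.

\subsection*{Unit-demand buyers}
For each $t\ge1$, create $2Np_t$ items of size $1/p_t$. Type $t$ values a set of items at $V_t(q)$, where $q$ is the largest size in the set. Buyer $0$ has value $\beta$ for the set of all items and no value for any other set. The sizes add up to $2NT\le S$. So every design here yields a design for the market of identical items with the same revenue and welfare, and the upper bounds above apply. The seller can again earn $\beta$ from buyer $0$.

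Finally, give the buyers of type $t$ items of size $1/p_t$ whenever there are enough for all of them. By Markov's inequality, a buyer of type $t$ is served with probability at least $1/2$. So \eqref{eq:mswB} holds here too. \qed

\section{Proof of Proposition~\ref{prop:K}}\label{app:K}
Fix a buyer and use the notation of Proposition~\ref{prop:surr}. We may take $K$ to be his number of types, with $p_1\ge\dots\ge p_K>0$. Let $h=\lceil\log_2(K+1)\rceil$, let $W=\sum_tp_t\,x_t\cdot y_t$ be his share of the MSW, and let $R$ be the supremum of the revenues of his schemes. By Proposition~\ref{prop:surr} and \eqref{eq:elr}, it suffices to prove $W\le14hR$. We may assume $R<W/2$.

\emph{Step 1: the buyer keeps much of his payoff at high prices.} For product prices $P\ge0$, let
\[
U(P)\triangleq\sum_tp_t\max_s\,(x_t\cdot y_s-P_s)^+.
\]
For $0<\lambda\le1$, let $w(\lambda)$ be the maximum of $\sum_{t,s}z_{ts}\,x_t\cdot y_s$ over $z\ge0$ with $\sum_sz_{ts}\le p_t$ and $\sum_tz_{ts}\le\lambda p_s$. Then $w(1)\ge W$, and linear programming duality gives
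\begin{equation}\label{eq:dual}
w(\lambda)=\min_{P\ge0}\Big\{\lambda\sum_sp_sP_s+U(P)\Big\}.
\end{equation}
Take an optimal pair $(z,P)$. Reveal the type, and sell product $s$ to type $t$ with probability $z_{ts}/p_t$ at price $P_s$. By complementary slackness, this is a scheme with revenue $\lambda\sum_sp_sP_s$. Using the same $P$ in \eqref{eq:dual} at $2\lambda$ shows that $w(2\lambda)\le w(\lambda)+R$ for $\lambda\le1/2$. Hence $W\le w(2^{-2h-1})+(2h+1)R$.

From now on let $P_s=2hW/p_s$. Since $4hK\le2^{2h+1}$, equation \eqref{eq:dual} gives
\begin{equation}\label{eq:U}
W/2\le U(P)+(2h+1)R.
\end{equation}

\emph{Step 2: choice of a price list.} Let $F_t(s)=\max_{s'\le s}p_t\,x_t\cdot y_{s'}$, with $F_t(0)=0$. Consider the types with positive payoff at the prices $P$, and let $s_t$ be a best product for such a type. Put $e_j(t)=2^j\lfloor s_t/2^j\rfloor$, so that $e_0(t)=s_t$ and $e_h(t)=0$. Summing over these types,
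\[
U(P)\le\sum_t\big(F_t(s_t)-p_tP_{s_t}\big)=\sum_{j=0}^{h-1}\sum_t\Big(F_t(e_j(t))-F_t(e_{j+1}(t))-\frac{2p_tW}{p_{s_t}}\Big).
\]
Choose $j$ for which the inner sum is at least $U(P)/h$, and let $\mathcal T$ be the set of types whose term is positive. For $t\in\mathcal T$, write $e_t=e_j(t)$. Necessarily $e_{j+1}(t)=e_t-2^j$. Put $\Delta_t=F_t(e_t)-F_t(e_t-2^j)$.

Cut the products into consecutive blocks of length $2^j$, the last possibly shorter. Give product $s$ the price $\pi_s=W/p_e$, where $e$ is the last product in its block. These prices are nondecreasing in $s$, and $\pi_s\ge W/p_s\ge W$. Since $e_t\le s_t$ and $e_t$ ends a block,
\[
\Delta_t>2p_t\pi_{e_t}\quad(t\in\mathcal T),
\qquad
\sum_{t\in\mathcal T}\Delta_t\ge U(P)/h.
\]

\emph{Step 3: choice of a signal.} For $t\in\mathcal T$, let $\mu_t=\Delta_t/(4\pi_{e_t})-p_t/2>0$. If $\sum_t\mu_t>1/2$, scale all the $\mu_t$ down so that their sum is $1/2$. A buyer of type $t'$ receives the signal $t\in\mathcal T$ with probability $\mu_t+\frac12\ind{t'=t}$, and a spare signal otherwise. He then chooses his favorite product at the prices $\pi$, or nothing.

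Let $\bar x=\sum_tp_tx_t$. Selling product $s$ with probability $p_s$ to an uninformed buyer, at its full value, is a scheme. Hence $\bar x\cdot y_s\le R/p_s\le\pi_s$. The payoff from product $s$ at signal $t$, multiplied by the probability $p_t/2+\mu_t$ of that signal, is
\[
\tfrac12p_t\,x_t\cdot y_s+\mu_t\,\bar x\cdot y_s-(p_t/2+\mu_t)\pi_s.
\]
For $s\le e_t-2^j$ this is at most $\frac12F_t(e_t-2^j)$, and so is the zero payoff from buying nothing. For some $s$ in the block ending at $e_t$, it is at least $\frac12F_t(e_t)-\frac14\Delta_t$, which is larger. So the buyer pays at least $\pi_{e_t}$ at signal $t$. The resulting revenue $R'$ is at least $W/2$ if the $\mu_t$ were scaled, and at least $\sum_t\Delta_t/4\ge U(P)/(4h)$ otherwise.

\emph{Step 4: supply.} Product $s$ is sold with probability at most $R'/\pi_s\le p_sR'/W$. If $R'>W$, multiply all allocation probabilities and payments by $W/R'$, which preserves IC and IR. In either case we obtain a scheme with revenue $\min\{R',W\}$. Since $R<W/2$, it follows that $U(P)\le4hR$. By \eqref{eq:U}, $W\le(12h+2)R\le14hR$. \qed

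\end{document}
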